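# Hamming Volume: Which Decoder Geometry Makes Sequence Space Navigable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware latent search runs Brownian motion in the metric pulled back through a decoder, so that exploration should no longer depend on how the decoder distorts sequence space. We determine how far this holds for softmax decoders with affine logits, sequence length $L$, alphabet size $A$ and latent dimension $d$. The relaxation time of Riemannian Brownian motion is bounded independently of the weights. For fixed $A$, however, its worst case is $(L/d)^{\Theta(d)}$, and its equilibrium is NP-hard to sample.

We replace the Riemannian volume by the **Hamming volume**, an $\ell^1$ sum of Jacobian minors, which amounts to adding a drift. For all weights and all $d$, the resulting diffusion satisfies a logarithmic Sobolev inequality with constant $O(A^5L^2)$. For two letters its worst-case relaxation time is exactly $2(L-d+1)^2/\pi^2$.

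For two-letter decoders with monotone links, this remedy is **unique**. Every other coordinate-free volume that is computed from the Jacobian, treats positions symmetrically and factorizes over independent blocks has exponential worst-case relaxation time.

## 1 Introduction

A generative model turns the search for a useful sequence into a search through a continuous latent space. Latent coordinates are arbitrary: a large region may decode to one peptide, while a tiny region holds thousands. A standard response is to measure distances after decoding, using the pullback metric (Arvanitidis et al., 2018).

PepCompass (Możejko et al., 2025) builds a peptide design method on this idea. Its walk, SORBES, approximates Riemannian Brownian motion, and its convergence theorem concerns one chart over a short time. The motivation is a stronger claim, that decoder geometry makes exploration both free of distortion and efficient. This raises three questions:

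1. Is the time needed to explore the decoded space bounded independently of the weights?
2. Is that time polynomial?
3. Is the Euclidean geometry on the output probabilities the right choice? The PepCompass authors leave the choice of ambient metric to future work.

For decoders with affine logits, the answers in the worst case are yes, no and no.

The obstacle is the volume. If $k$ positions change letter one after another, the decoded curve has Euclidean length proportional to $k$. If they change together, the length is proportional to $\sqrt k$. Riemannian volume therefore discounts synchronized mutations. The discount multiplies over latent directions and can form an exponentially deep barrier. An $\ell^1$ volume counts $k$ in both cases.

Our two main theorems show that this change removes all exponential barriers (Theorem 2.1), and that no other volume does so (Theorem 3.3). Table 1 summarizes the two-letter case. Related work is discussed in Appendix A.

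**Table 1. Worst-case relaxation time for two letters.**

| Volume | Relaxation time |
|---|---|
| Hamming | exactly $2(L-d+1)^2/\pi^2$ |
| Riemannian | $\exp\big(\tfrac d2\log\tfrac Ld+O(d+\log L)\big)$ |
| Any volume rule except Hamming | $e^{\Omega(L)}$, for suitable $d$ and links |

## 2 Methods

### 2.1 Background

A decoder maps $z\in\mathbb R^d$ to probabilities $p_{\ell a}(z)>0$ of letter $a\le A$ at position $\ell\le L$. Its pullback metric is $G=\sum_{\ell,a}dp_{\ell a}^2$, and we write $|\nabla f|_G^2=\nabla f^\top G^{-1}\nabla f$. We study two classes.

- An **affine decoder** has $p_\ell=\operatorname{softmax}(h_\ell)$, with every logit $h_{\ell a}$ affine in $z$.
- A **ridge decoder** has $A=2$ and $p_{\ell1}=\varphi_\ell(w_\ell\cdot z+b_\ell)$. Each *link* $\varphi_\ell$ is a distribution function with a continuous positive density.

The logistic link $\sigma$ gives the two-letter affine decoders. For ridge decoders, using the Fisher–Rao metric amounts, up to a constant factor, to replacing each link $\varphi$ by $\frac2\pi\arcsin\sqrt\varphi$.

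In both classes the kernel of the Jacobian is constant. We factor it out, so $G$ is positive definite. This is the stable manifold of PepCompass at threshold $\kappa=0$. Relaxation times are invariant under latent diffeomorphisms, so the decoder may be preceded by any smoothly invertible network.

**Relaxation time.** For a positive integrable density $\varrho$, let $t_{\rm rel}(\varrho)$ be the least constant such that
$$\inf_c\int(f-c)^2\varrho\,dz\le t_{\rm rel}(\varrho)\int|\nabla f|_G^2\,\varrho\,dz$$
for all bounded $C^1$ functions $f$. It is the inverse spectral gap of the diffusion with generator $\varrho^{-1}\operatorname{div}(\varrho\,G^{-1}\nabla f)$, reflected at the boundary of the decoded space. The choice $\varrho=\sqrt{\det G}$ gives Riemannian Brownian motion, with generator $\Delta_G$. Directly from the definition,
$$c_1\le\varrho/\varrho'\le c_2\quad\Longrightarrow\quad t_{\rm rel}(\varrho)\le(c_2/c_1)\,t_{\rm rel}(\varrho').\tag{1}$$

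### 2.2 Hamming volume

For each position and each pair of letters $a<b$, form the preference $p_{\ell a}/(p_{\ell a}+p_{\ell b})$. List these as $r_1,\dots,r_n$, where $n=L\binom A2$. The **Hamming density** is
$$\rho=\sum_{B\subset[n],\ |B|=d}\rho_B,\qquad \rho_B=\left|\det\frac{\partial (r_i)_{i\in B}}{\partial z}\right|.$$
It is defined for any decoder and uses only the probabilities and their Jacobian.

In our two classes, $r_i=\varphi_i(w_i\cdot z+b_i)$ for links $\varphi_i$, and the rows $w_i$ of the matrix $W$ span $\mathbb R^d$. Call $B$ a *basis* if $(w_i)_{i\in B}$ is one. For other $B$ we have $\rho_B=0$. For a basis, $z\mapsto(r_i)_{i\in B}$ is a diffeomorphism onto $(0,1)^d$, so $\rho_B$ is the density of a probability measure $\mu_B$. Hence
$$\int\rho\,dz=N(W),\tag{2}$$
the number of bases, whatever the biases and links. The normalized Hamming volume $\mu$ is the average of the $\mu_B$.

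Every region of the decoded space receives mass that is controlled independently of the weights. Appendix B shows that
$$\mu(E)\ge A^{-d/2}\tbinom nd^{-1}\operatorname{vol}_G(E).\tag{3}$$

### 2.3 Hamming diffusion

The Hamming diffusion is the diffusion with invariant density $\rho$. It keeps the Riemannian noise and adds the drift $\nabla_G\log(\rho/\sqrt{\det G})$.

Let $m$ be the largest number of rows of $W$ lying outside a hyperplane spanned by rows. Then $m\le n-d+1$. Write $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.

**Theorem 2.1.** *For every affine or ridge decoder and every bounded $C^1$ function $f$,*
$$\operatorname{Ent}_\mu(f^2)\le\frac{2Am^2}{\pi^2}\int|\nabla f|_G^2\,d\mu,\qquad\text{and}\qquad t_{\rm rel}(\rho)\le\frac{Am^2}{\pi^2}.$$
*For $A=2$ and every $L\ge d\ge1$, the supremum of $t_{\rm rel}(\rho)$ over either class equals $2(L-d+1)^2/\pi^2$.*

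The proof is in Appendix B. In particular, relative entropy to equilibrium decays at least like $\exp(-2\pi^2t/(Am^2))$. Intuitively, the slowest two-letter decoder is one in which $L-d+1$ positions must mutate in a fixed order. Further latent dimensions cost nothing.

## 3 Results

### 3.1 Comparison with Riemannian Brownian motion

Let $T_R(L,A,d)$ be the supremum of $t_{\rm rel}(\sqrt{\det G})$ over all affine decoders.

**Theorem 3.1.** *For $A\ge2$, $d\ge2$ and $L\ge3d$,*
$$\frac1{18}\Big\lfloor\frac Ld\Big\rfloor^{(d-1)/2}\le T_R(L,A,d)\le 64\,(dLA)^2(2A)^d\binom{LA}{d}^{1/2}\binom nd^{2}.$$
*For $A=2$ the upper bound improves to $\frac{2}{\pi^2}L^2\binom Ld^{1/2}$, so that*
$$\log T_R(L,2,d)=\frac d2\log\frac Ld+O(d+\log L).$$

The lower bound is proved in Appendix C and the upper bounds in Appendix D. The pullback metric does remove dependence on the weights, but the remaining cost is exponential. A different algorithm for the same equilibrium cannot make it polynomial.

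**Theorem 3.2.** *There is $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm performs either of the following tasks for two-letter affine decoders with integer parameters:*

1. *approximating the total Riemannian volume within a factor $2^{cd}$;*
2. *sampling the signs of the latent coordinates under the normalized Riemannian volume, within total variation distance $1/2$.*

*The same holds for the Fisher–Rao volume, that is, for the Jeffreys prior of logistic regression with offsets.*

The proof is in Appendix E. Both tasks are tractable for the Hamming volume. By Section 2.2 they reduce to approximately counting and sampling the bases of a matroid, which Anari et al. (2019) do in polynomial time.

### 3.2 Comparison with all other volumes

A **volume rule** assigns a number $\Phi(J)\ge0$ to each $L\times d$ matrix, for all $L\ge d\ge1$, subject to three conditions.

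- **(V1) Coordinate invariance.** $\Phi$ is continuous and positive on matrices of rank $d$, and $\Phi(JM)=|\det M|\,\Phi(J)$ for every $d\times d$ matrix $M$.
- **(V2) Symmetry.** Permuting rows or appending a zero row does not change $\Phi$, and $\Phi((1))=1$.
- **(V3) Independence.** $\Phi(\operatorname{diag}(J,J'))=\Phi(J)\Phi(J')$.

A rule gives a two-letter decoder the density $\Phi(J(z))$, where $J$ is the Jacobian of $(p_{\ell1})_{\ell\le L}$.

The Hamming rule $\Phi_H$ is the $\ell^1$ norm of the vector of maximal minors. The Riemannian rule is the $\ell^2$ norm of the same vector. Other examples are its remaining $\ell^p$ norms, and the normalized Busemann and Holmes–Thompson volumes of an ambient $\ell^p$ norm.

Let $T_\Phi(L,d)$ be the supremum of $t_{\rm rel}(\Phi(J))$ over ridge decoders.

**Theorem 3.3.** *Every volume rule $\Phi$ satisfies exactly one of the following.*

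1. *$\Phi=\Phi_H$, and $T_\Phi(L,d)=2(L-d+1)^2/\pi^2$ for all $L\ge d$.*
2. *There is $c>0$ such that $\max_dT_\Phi(L,d)\ge e^{cL}$ for all large $L$.*

The proof is in Appendix C. Requiring subexponential exploration time therefore determines the volume. Measuring gradients with another ambient $\ell^p$ norm changes relaxation times by at most a factor $L$, so it preserves the separation between the two cases.

### 3.3 Hidden layers

The uniform bounds above cannot extend to arbitrary networks.

**Proposition 3.4.** *For every volume rule, the relaxation time is unbounded over two-letter decoders with $d=2$, $L=3$ and one hidden layer of four logistic units.*

The proof is in Appendix F.

## Conclusions

For affine decoders, Riemannian Brownian motion has a relaxation time bounded independently of the weights, but that time can be exponential. One explicit drift makes it polynomial for every alphabet. For two letters the resulting constant is exact, and the underlying volume is the only volume rule that works for all ridge decoders.

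These are worst-case statements about the continuous diffusion at $\kappa=0$. They do not show that a particular trained model mixes slowly, and they do not treat time discretization. The uniqueness theorem uses general links, and we have not proved it for the logistic link alone.

## Impact Statement

This work is theoretical and reports no biological experiments. It may inform the choice of geometry in sequence design, where the usual dual-use concerns apply.

## A Related work

**Latent geometry and random walks.** Arvanitidis et al. (2018, 2022) study Euclidean and Fisher–Rao pullback metrics. Schwarz et al. (2022) and Możejko et al. (2025) treat the convergence of second-order walks to Brownian motion as the step size vanishes. Our results concern the long-time behaviour of that limit. We know of no earlier spectral-gap bound for these metrics that is uniform in the weights.

**Volumes.** The closest earlier work is Dowty (2014). He embeds logistic regression isometrically in a cube and bounds its Fisher–Rao volume by the sum of the volumes of its coordinate projections. That comparison underlies (2) and our two-letter upper bound. The density $\rho$ is classical: it is the Holmes–Thompson (1979) volume of an $\ell^1$ norm, and is closely related to the $\ell^1$ intrinsic volumes of Leinster (2012). The functional inequalities and the characterization are our contribution.

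**Sampling.** We use the entropy contraction of Cryan et al. (2021), which rests on the log-concavity theory of Anari et al. (2019) and Brändén and Huh (2020). The random polyhedron in Appendix D is a form of the Gumbel perturbation used by Papandreou and Yuille (2011). Wu and Santhanam (2019) and Marc (2026) study a different process, the discrete walk on the chambers of a hyperplane arrangement.

## B Proof of Theorem 2.1

We use two published inequalities.

**(F1)** (Cryan et al., 2021, Lemma 11 in the arXiv version.) Let $B$ be a uniform basis of a matroid of rank $d\ge2$, and obtain $Y$ by deleting a uniform element of $B$. Then every $F=F(B)\ge0$ satisfies
$$\operatorname{Ent}\mathbb E[F\mid Y]\le(1-1/d)\operatorname{Ent}F.$$
By the chain rule for entropy, this says
$$\operatorname{Ent}F\le d\;\mathbb E\operatorname{Ent}(F\mid Y),\tag{4}$$
which also holds trivially for $d=1$.

**(F2)** (Bakry et al., 2014, §5.7.) The uniform probability on an interval of length $k$ satisfies $\operatorname{Ent}(f^2)\le(2k^2/\pi^2)\,\mathbb E(f')^2$.

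**Step 1: marked bases.** Choose a uniform basis $B$ of the rows of $W$, and independent uniform marks $u_i\in(0,1)$ for $i\in B$. Let $z$ solve $r_i(z)=u_i$ for $i\in B$. Then $z$ has law $\mu$. Choose $j\in B$ uniformly, and let $Y$ consist of $I=B\setminus\{j\}$ together with its marks.

Inequality (4) holds for every bounded measurable $F\ge0$ of the marked basis. Indeed, suppose first that $F$ depends on each mark only through its first $k$ binary digits. Then (4) is (F1) for the matroid in which every element is replaced by $2^k$ parallel copies. A general $F$ is the bounded almost sure limit of its conditional expectations given $B$ and these digits, and both sides of (4) pass to the limit.

**Step 2: conditioning on a line.** Given $Y$, the point $z$ lies on a line. Let $K$ be the set of $i$ such that $w_i$ is outside the span of $(w_{i'})_{i'\in I}$. Then $|K|\le m$. Conditionally on $Y$, the index $j$ is uniform in $K$ and $r_j(z)$ is uniform in $(0,1)$.

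Along the line, $r_i$ is constant for $i\notin K$ and runs monotonically through $(0,1)$ for $i\in K$. Choose signs so that every term of
$$s=\sum_{i\in K}\pm r_i$$
increases. Then $s$ is a $C^1$ coordinate on the line, and its range is an interval of length $|K|$.

Put $\theta_i=|dr_i/ds|$, so that $\sum_i\theta_i=1$. Given $Y$, the pair $(j,s)$ has density $\theta_j(s)/|K|$. Consequently $s$ is uniform, and
$$\mathbb P(j=i\mid Y,z)=\theta_i.\tag{5}$$

**Step 3: cancellation of the dimension.** Suppose that $df=\sum_i\alpha_i(z)\,dr_i$. By Jensen's inequality and (5),
$$\Big(\frac{df}{ds}\Big)^2\le\sum_i\theta_i\alpha_i^2=\mathbb E\big[\alpha_j(z)^2\mid Y,z\big].$$
Apply (4) to $F=f(z)^2$, and then apply (F2) on each line. Since $j$ is uniform in $B$ given the marked basis,
$$\operatorname{Ent}_\mu(f^2)\le\frac{2m^2}{\pi^2}\,d\,\mathbb E\,\alpha_j(z)^2=\frac{2m^2}{\pi^2}\,\mathbb E\sum_{i\in B}\alpha_i(z)^2\le\frac{2m^2}{\pi^2}\int\sum_{i=1}^n\alpha_i^2\,d\mu.\tag{6}$$

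**Step 4: the pullback metric.** Let $g\in\mathbb R^{LA}$ be the image of $G^{-1}\nabla f$ under the decoder Jacobian. Then $df=\sum g_{\ell a}\,dp_{\ell a}$ and $|g|=|\nabla f|_G$.

At one position, write $r_{ab}=p_a/(p_a+p_b)$. Since the probabilities sum to one,
$$dp_a=\sum_{b\ne a}(p_b\,dp_a-p_a\,dp_b)=\sum_{b\ne a}(p_a+p_b)^2\,dr_{ab}.$$
As $dr_{ba}=-dr_{ab}$, we may take $\alpha_{ab}=(p_a+p_b)^2(g_a-g_b)$ for $a<b$. These coefficients satisfy
$$\sum_{a<b}\alpha_{ab}^2\le\sum_{a<b}(g_a-g_b)^2\le A\sum_ag_a^2.$$
Summing over positions and using (6) proves the logarithmic Sobolev inequality. Applying it to $1+\varepsilon f$ and letting $\varepsilon\to0$ gives $t_{\rm rel}(\rho)\le Am^2/\pi^2$.

The same computation for an arbitrary vector $g$ shows that $G\preceq A\sum_idr_i^2$. The Cauchy–Binet formula then gives $\sqrt{\det G}\le A^{d/2}\rho$, which proves (3).

**Step 5: sharpness.** Let $A=2$ and $k=L-d+1$. Use the log-odds $z_1-iR$ for $i=1,\dots,k$, together with $z_2,\dots,z_d$. Under $\mu$, the variable $s=\sum_{i\le k}r_i$ is uniform on $(0,k)$.

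The function $f=\cos(\pi s/k)$ has variance $1/2$, and
$$|\nabla f|_G^2=\frac{(\pi/k)^2\sin^2(\pi s/k)}{2\sum_{i\le k}\theta_i^2},\qquad\theta_i=\frac{dr_i}{ds}.$$
Here $\sum\theta_i^2\ge1/k$, and $\sum\theta_i^2\to1$ as $R\to\infty$ for each non-integer $s$. The energy of $f$ therefore tends to $\pi^2/(4k^2)$. The ratio of variance to energy tends to $2k^2/\pi^2$. ∎

## C Proof of Theorem 3.3 and of the lower bound in Theorem 3.1

By (V1), the ratio $\Phi/\Phi_H$ is a positive continuous function on the compact Grassmannian of column spaces. Thus, for each matrix size,
$$C^{-1}\Phi_H\le\Phi\le C\,\Phi_H.\tag{7}$$

We use dominated convergence in its generalized form. If $0\le F_k\le H_k$, both sequences converge almost everywhere, and $\int H_k\to\int\lim H_k<\infty$, then $\int F_k\to\int\lim F_k$.

### C.1 A valley in the total volume creates a bottleneck

Fix an $L_0\times d_0$ matrix $W$ of rank $d_0$, and fix links. Define
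$$J_b(y)=\operatorname{diag}\big(\varphi_i'(w_i\cdot y+b_i)\big)\,W,\qquad Z(b)=\int\Phi(J_b(y))\,dy.$$

**Lemma C.1.** *For $b,e\in\mathbb R^{L_0}$, put $\lambda=\min\{Z(b-e),Z(b+e)\}/Z(b)$. Then for all $M\ge1$ and $L\ge ML_0+3$,*
$$T_\Phi(L,Md_0+1)\ge\lambda^M/9.$$
*If the given links are logistic, affine decoders suffice.*

*Proof.* Take latent variables $x\in\mathbb R$ and $y_1,\dots,y_M\in\mathbb R^{d_0}$. Block $j$ applies the given links to $Wy_j+b+xe$. Add three positions, called *pins*, with probabilities $u_s=\sigma(\beta(x-s))$ for $s=-1,0,1$. Any remaining positions are constant.

Let $S_s=\{1/4\le u_s\le3/4\}$. We claim that the $\Phi$-volume of $S_s$ tends to $\frac12Z(b+se)^M$ as $\beta\to\infty$.

Substitute $x=s+\xi/\beta$ with $|\xi|\le\log3$. In the coordinates $(\xi,y)$, the Jacobian converges pointwise to
$$\operatorname{diag}\big(\sigma'(\xi),J_{b+se}(y_1),\dots,J_{b+se}(y_M)\big),$$
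with additional zero rows. By (V1)–(V3), the density converges to $\sigma'(\xi)\prod_j\Phi(J_{b+se}(y_j))$, whose integral is the claimed limit.

By (7) and dominated convergence, it suffices to verify the claim for $\Phi_H$. In that case the volume is $\sum_B\mu_B(S_s)$, and there are three kinds of basis.

- Exactly $N(W)^M$ bases contain pin $s$, and each contributes $1/2$.
- A basis containing another pin contributes $o(1)$, because its measure concentrates near another value of $x$.
- A basis containing no pin contributes $o(1)$, because its measure is absolutely continuous and independent of $\beta$.

By (2), this proves the claim.

Now take $f=\chi(u_0)$, where $\chi$ is $C^1$, vanishes on $[0,1/4]$, equals $1$ on $[3/4,1]$, and satisfies $|\chi'|\le3$. For large $\beta$ we have $f=0$ on $S_{-1}$ and $f=1$ on $S_1$. So $\inf_c\int(f-c)^2\Phi(J)$ is at least half the smaller of the volumes of these two sets.

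Since $G\succeq2\,du_0^2$, we also have $|\nabla f|_G^2\le\frac92\mathbf 1_{S_0}$. Dividing the two estimates and letting $\beta\to\infty$ proves the lemma. ∎

### C.2 The Riemannian lower bound

Take the Riemannian rule, logistic links, $d_0=1$ and $L_0=k=\lfloor L/d\rfloor$. Let $W=(1,\dots,1)^\top$, $b=0$ and $e=R\,(1,2,\dots,k)$. Then $Z(0)=\sqrt k$, while
$$Z(\pm e)\ge\int\max_i\sigma'(y\pm iR)\,dy\longrightarrow k\qquad(R\to\infty).$$
Since $k\ge3$, we have $(d-1)k+3\le L$. Lemma C.1 with $M=d-1$ gives $T_R(L,2,d)\ge k^{(d-1)/2}/9$.

For $A$ letters, split the probability of the second letter equally among $A-1$ letters. The decoder remains affine. Its metric, and hence its relaxation time, is multiplied by $A/(2(A-1))\ge1/2$. ∎

### C.3 Every rule except the Hamming rule has a valley

Theorem 2.1 gives alternative 1 for $\Phi_H$. Suppose that $\Phi\ne\Phi_H$. Choose an $L_0\times d_0$ matrix $W$ with $\Phi(W)\ne\Phi_H(W)$ and with $L_0$ minimal.

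Both rules vanish on rank-deficient matrices, and both equal $|\det|$ on square matrices. Hence $\operatorname{rank}W=d_0<L_0$. By minimality and (V2), the rules agree on every $L_0\times d_0$ matrix with a zero row. In particular, $W$ has no zero row. After permuting rows, we may assume that the first coordinate vector $e_1$ is outside the column space of $W$.

Temporarily allow the link densities $\varphi_i'=\frac12\mathbf 1_{I_i}$, where
$$I_1=[0,1]\cup[2R,2R+1],\qquad I_i=[0,2]\quad(i\ge2).$$
Let $Q=\prod_iI_i$. If $Wy+b\in Q$, then $J_b(y)=W/2$. Otherwise $J_b(y)$ has a zero row. Identity (2) remains valid for these densities, so
$$Z(b)=N(W)+c_0\operatorname{Leb}\{y:Wy+b\in Q\},\qquad c_0=2^{-d_0}\big(\Phi(W)-\Phi_H(W)\big)\ne0.$$

Put $b^{(k)}=(\frac12,\dots,\frac12)+kRe_1$. For $k=0$ and $k=2$, the set in this formula contains a neighbourhood of $y=0$. For $k=\pm1$ it is empty when $R$ is large, because the distance from $Re_1$ to the column space tends to infinity. There are two cases.

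- If $c_0<0$, then $Z(b^{(0)})<\min\{Z(b^{(-1)}),Z(b^{(1)})\}$.
- If $c_0>0$, then $Z(b^{(1)})<\min\{Z(b^{(0)}),Z(b^{(2)})\}$.

In either case we obtain $\lambda>1$ with $e=Re_1$.

Finally, approximate each density almost everywhere by continuous positive probability densities. As $W$ has no zero row, $J_b(y)$ converges for almost every $y$. By (2), (7) and dominated convergence, the three values of $Z$ converge. So $\lambda>1$ also holds for some admissible links.

Lemma C.1 with $M=\lfloor(L-3)/L_0\rfloor$ now gives alternative 2. ∎

## D Proof of the upper bounds in Theorem 3.1

For $A=2$, the density $\sqrt{\det G}$ is a constant multiple of $(\sum_B\rho_B^2)^{1/2}$. This lies between $\binom Ld^{-1/2}\rho$ and $\rho$. The improved bound follows from (1) and Theorem 2.1.

For $A\ge3$ there is no such uniform comparison, since $\rho$ also records preferences between two improbable letters. We use an auxiliary density instead.

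### D.1 A random polyhedron

For $x=(z,t)\in\mathbb R^{d+L}$, put
$$q_{\ell a}(x)=e^{h_{\ell a}(z)+t_\ell},\qquad Q_\ell=\sum_aq_{\ell a},$$
so that $q_{\ell a}=Q_\ell\,p_{\ell a}$. Let the $E_{\ell a}$ be independent standard exponential variables, and define
$$P(E)=\{x:q_{\ell a}(x)\le E_{\ell a}\text{ for all }\ell,a\}.$$
Taking logarithms shows that this is a nonempty polyhedron. It contains no line, because $G$ is positive definite, and it is almost surely simple. Let $\Gamma(E)$ be the union of its vertices and edges, including unbounded edges. This set is connected.

The active constraints at a vertex form a set $B=\bigsqcup_\ell B_\ell$, with every $B_\ell$ nonempty and $\sum_\ell(|B_\ell|-1)=d$. Choosing a spanning tree on each $B_\ell$ gives $d$ pairs of letters. The corresponding equations for logit differences determine $z$, and hence the vertex. So there are at most $V=\binom nd$ vertices.

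Relaxing a constraint that is alone in its position leaves $z$ fixed. Thus $z$ varies along at most $2d$ edges at each vertex.

Along a latent line, order the letters at a position by the slopes of their logits. The cumulative probabilities in this order are monotone, so each $p_{\ell a}$ has total variation at most $2$. A line therefore has $G$-length at most $2LA$. Measuring lengths through the projection to $z$, we obtain
$$\operatorname{length}_G\Gamma(E)\le4dLAV.\tag{8}$$

Let $D_B$ be the absolute determinant of the gradients of $(\log q_i)_{i\in B}$. Changing variables from $(E_i)_{i\in B}$ to $x$, the vertex with active set $B$ occurs at $x$ with density
$$D_B\prod_{i\in B}q_i\;\exp\Big(-\sum_\ell Q_\ell\Big).\tag{9}$$
Under (9), given $z$, the $Q_\ell$ are independent Gamma variables with shapes $|B_\ell|$. Integrating them out gives
$$\nu_B(z)=\eta_B(z)\prod_\ell(|B_\ell|-1)!,\qquad\eta_B=D_B\prod_{i\in B}p_i.$$
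Thus $\nu=\sum_B\nu_B$ is the intensity of the projected vertices.

### D.2 A Poincaré inequality for $\nu$

We first claim that every measurable $\phi(z)\ge0$ satisfies
$$\mathbb E\int_{\Gamma(E)}\phi\,ds_G\le4d\int\phi\,\nu\,dz.\tag{10}$$
Writing $\ell(j)$ for the position of constraint $j$, we have
$$ds_G\le\sum_j|dp_j|\le2\sum_j\frac{|dq_j|}{Q_{\ell(j)}}.$$

An edge along which $z$ varies has an active set $I$ of size $d+L-1$ that meets every position. If $q_j$ varies along this edge, then $B=I\cup\{j\}$ satisfies $D_B>0$ and $|B_{\ell(j)}|\ge2$.

Integrate the $j$-th term over $(E_i)_{i\in I}$ and over the line coordinate $q_j$. The first variables have density $\exp(-\sum_{i\in I}q_i)$. The point belongs to $P(E)$ with probability $\exp(-\sum_{i\notin I}q_i)$. Changing variables to $x$ reproduces (9).

A Gamma variable of shape $k\ge2$ has reciprocal of mean $1/(k-1)$. The pair $(I,j)$ therefore contributes
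$$\frac{2}{|B_{\ell(j)}|-1}\int\phi\,\nu_B\,dz.$$
For fixed $B$, these coefficients sum to at most $4d$. This proves (10).

Regard $f$ as a function of $x$ through $z$, and let $\Omega=\mathbb E(\operatorname{osc}_{\Gamma(E)}f)^2$. Connectedness, the Cauchy–Schwarz inequality, (8) and (10) give
$$\Omega\le16d^2LAV\int|\nabla f|_G^2\,\nu\,dz.$$

Choose a vertex $v(E)$ measurably, and put $F(E)=f(v(E))$. Obtain $E^{(i)}$ from $E$ by replacing $E_i$ with an independent copy $E_i'$. If $E_i'<E_i$, every vertex of $P(E^{(i)})$ lies in $P(E)$, with at least $d+L-1$ independent constraints of $P(E)$ active. It therefore lies on $\Gamma(E)$. The Efron–Stein inequality and symmetry now give
$$\operatorname{Var}F\le\sum_i\mathbb E\big[(F(E)-F(E^{(i)}))^2;\ E_i'<E_i\big]\le LA\,\Omega.$$
Hence
$$\int(f-\mathbb EF)^2\nu\,dz=\mathbb E\sum_{\text{vertices }v}(f(v)-\mathbb EF)^2\le2V(\Omega+\operatorname{Var}F)\le4LAV\,\Omega.$$
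We conclude that
$$t_{\rm rel}(\nu)\le64\,(dLA)^2V^2.\tag{11}$$

### D.3 Comparison with the Riemannian volume

Let $\omega=(\omega_S)$ be the vector of $d\times d$ minors of the Jacobian of $(p_{\ell a})$. Then $\sqrt{\det G}=\|\omega\|_2$.

In the coordinates $(z,Q)$, at $Q=(1,\dots,1)$, we have
$$dq_{\ell a}=dp_{\ell a}+p_{\ell a}\,dQ_\ell,\qquad\eta_B=\Big|\bigwedge_{i\in B}dq_i\Big|.$$
Let $c$ range over choices of one letter per position, and put $p_c=\prod_\ell p_{\ell c_\ell}$, so that $\sum_cp_c=1$. Expanding the wedge product gives $\eta_B\le\sum_{c\subset B}p_c\,|\omega_{B\setminus c}|$. Hence $\sum_B\eta_B\le\|\omega\|_1$.

Conversely, since $dQ_\ell=\sum_adq_{\ell a}$,
$$|\omega_S|=\Big|\bigwedge_{i\in S}dq_i\wedge\bigwedge_\ell dQ_\ell\Big|\le\sum_{c:\ c\cap S=\emptyset}\eta_{S\cup c}.$$
When we sum over $S$, each $B$ appears $\prod_\ell|B_\ell|\le2^d$ times.

As $1\le\prod_\ell(|B_\ell|-1)!\le A^d$, these two estimates yield
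$$2^{-d}\|\omega\|_2\le\nu\le A^d\tbinom{LA}{d}^{1/2}\|\omega\|_2.$$
Combining this with (1) and (11) completes the proof. ∎

## E Proof of Theorem 3.2

Feige (1998) proves the following for some $\delta>0$. Consider 3-CNF formulas with $v$ variables and $5v/3$ clauses, in which each clause has three distinct variables and each variable occurs five times. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses.

Let $\varphi$ be either $\sigma$ or $\frac2\pi\arcsin\sqrt\sigma$. Both distributions give $\{|t|>\tau\}$ probability at most $2e^{-\tau/2}$. Up to a known constant, the volume density is $(\sum_B\rho_B^2)^{1/2}$. The function
$$\Lambda(\gamma)=\int\sqrt{\varphi'(y+\gamma)^2+\varphi'(y-\gamma)^2}\,dy$$
is continuous and strictly less than $2$. Thus $\vartheta=\max_{|\gamma|\le1/2}\Lambda(\gamma)/2<1$.

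**Construction.** Fix an integer $M$ with $\vartheta^{5M\delta/6}\le1/8$, and set
$$U=\frac{5vM}{3},\quad d=v+U,\quad R=U\lceil8^{6/\delta}\rceil,\quad\tau=8d,\quad\beta=24\tau^2R.$$
The latent variables are $x\in\mathbb R^v$ and $y\in\mathbb R^U$. There are two kinds of position.

- For each variable $i$, sign $s=\pm1$ and $1\le k\le R$, a *pin* has log-odds $\beta(x_i-s)-3\tau k$.
- Each clause $c$ has $M$ *gadgets*. Gadget $j$ consists of two positions with log-odds $y_j\pm\gamma_c(x)$. Here $\gamma_c=\tau(3+\lambda_1+\lambda_2+\lambda_3)$, and $\lambda_1,\lambda_2,\lambda_3$ are the literals of $c$, written as $\pm x_i$.

Call a position *tight* if its log-odds lies in $[-\tau,\tau]$. Under $\mu_B$, all positions of $B$ are tight except with probability at most $2de^{-4d}\le8^{-v}$.

A tight pin forces $|x_i-s|\le1/(6\tau)$. Suppose all three variables of a clause $c$ have tight pins. Then $|\gamma_c|\le1/2$ if $\operatorname{sign}x$ violates $c$, and $\gamma_c>\tau$ otherwise. Put $Z_0=R^v2^U$.

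**Satisfiable formulas have volume at least $Z_0/2$.** Fix a satisfying assignment. Choose one pin of the correct sign for each variable, and one position from each gadget. This gives $Z_0$ bases.

The sets on which these bases are tight are pairwise disjoint. Indeed, two pins with the same variable and sign differ in log-odds by at least $3\tau$. On these sets, the two positions of a gadget differ by more than $2\tau$. Each set has volume at least $1/2$, because the volume density dominates $\rho_B$.

**Bad assignments have small volume.** Let $\mathcal B$ be the set of $(x,y)$ for which $\operatorname{sign}x$ violates at least $5\delta v/3$ clauses.

Every basis meets every gadget. Define its *type* $(\Pi,K)$ by its set $\Pi$ of pins and the set $K$ of gadgets from which it takes both positions. Then $|\Pi|+|K|=v$, and $\Pi$ contains at most one pin per variable. The number of types with $|K|=k$ is at most
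$$\binom vk(2R)^{v-k}U^k\le\binom vk2^vR^v(U/R)^k.\tag{12}$$
In particular, there are at most $4^vR^v$ types.

Within a type, the densities factor as
$$\rho_B=\rho_{\Pi,K}(x,y_K)\prod_{j\notin K}\varphi'\big(y_j\pm\gamma_{c(j)}(x)\big).$$
Here $\rho_{\Pi,K}$ is a probability density, $c(j)$ is the clause of gadget $j$, and all choices of signs occur. Apply the triangle inequality across types and integrate out the $y_j$ with $j\notin K$. This gives
$$\operatorname{vol}(\mathcal B)\le\sum_{(\Pi,K)}\mathbb E_{\rho_{\Pi,K}}\Big[\mathbf 1_{\mathcal B}\prod_{j\notin K}\Lambda\big(\gamma_{c(j)}(x)\big)\Big].$$
Each term is at most $2^U$. By (12), the types with $|K|\ge\delta v/6$ contribute at most $2^{-v}Z_0$ in total.

If $|K|<\delta v/6$, fewer than $5\delta v/6$ clauses contain an unpinned variable. On $\mathcal B$, at least $5\delta v/6$ fully pinned clauses are therefore violated. None of their gadgets is in $K$, by linear independence.

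When the pins are tight, the product is thus at most $2^U\vartheta^{5M\delta v/6}\le2^U8^{-v}$. The pins fail to be tight with probability at most $8^{-v}$. Summing over all types gives
$$\operatorname{vol}(\mathcal B)\le3\cdot2^{-v}Z_0.$$

**Conclusion.** For a negative instance, $\mathcal B$ is the whole latent space. The total volumes of positive and negative instances therefore differ by a factor of at least $2^v/6$. Since $d=O(v)$, task 1 with small enough $c$ would give $\mathrm{NP}\subset\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

For a satisfiable formula, task 2 would produce an assignment violating fewer than $5\delta v/3$ clauses with probability at least $1/2-6\cdot2^{-v}$. A negative instance has no such assignment, so again $\mathrm{NP}=\mathrm{RP}$. ∎

## F Proof of Proposition 3.4

By (7), applied to $3\times2$ matrices, and by (1), it suffices to treat the Riemannian volume. For $0<\varepsilon<1/2$, take the three log-odds
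$$\sigma(x),\qquad\sigma(y+x)-\sigma(y-x),\qquad\varepsilon\,\sigma(y).$$
They lie in $[-1,1]$, where the output sigmoid is bi-Lipschitz. The first and third positions make $G$ positive definite. For $|x|\le1$, with constants independent of $\varepsilon$,
$$|\nabla x|_G\le C,\qquad\sqrt{\det G}\le C(|x|+\varepsilon)\,e^{-|y|}.$$

The minor of the first two positions does not depend on $\varepsilon$, and it is nonzero almost everywhere. The sets $\{x>1\}$ and $\{x<-1\}$ therefore have volumes bounded below.

Choose a smooth $\chi$ equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, and set
$$f=\chi\left(\frac{\operatorname{arsinh}(x/\varepsilon)}{\operatorname{arsinh}(1/\varepsilon)}\right).$$
Then $\inf_c\int(f-c)^2\sqrt{\det G}$ is bounded below. The energy of $f$ is at most
$$\frac{C}{\log^2(1/\varepsilon)}\int_{-1}^1\frac{|x|+\varepsilon}{x^2+\varepsilon^2}\,dx=O\!\left(\frac1{\log(1/\varepsilon)}\right).$$
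The relaxation time therefore tends to infinity as $\varepsilon\to0$. ∎
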